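# Technical Note: How Many Product Cuts Are Needed for Assortment Optimization with Nested Consideration Sets?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A standard linear programming bound for assortment problems gives each customer type its own random assortment. The types are linked by product cuts, which require every group of at most $m$ products to be offered equally often to all types that consider the group. We determine the worst-case quality of this bound when there are $n$ products and the consideration sets are nested. For $1\le m\le n-2$, the worst-case ratio of the optimal expected revenue to the bound is $1-\exp(-\Theta(m^2/n))$. Thus, groups of size $\Theta(\sqrt n)$ are necessary and sufficient for any fixed accuracy. The guarantee holds under arbitrary random utility models and a space limit. The matching instances have no space limit and use the multinomial logit model with common preference weights. We also show that other cuts cannot do substantially better without using the preference weights. For $n^3\le D\le 2^{\kappa n}$, where $\kappa>0$ is an absolute constant, the best worst-case ratio for $D$ valid linear inequalities chosen without knowing the weights is $1-\exp(-\Theta(\log^2 D/n))$. A sparse family of product cuts attains this rate.

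## 1 Introduction

Assortment problems with several customer types are difficult largely because all types must see the same assortment. A natural way to bound the optimal expected revenue is to drop this requirement and then restore part of it. Meissner et al. (2013) do so with product cuts. Each type receives its own probability distribution over assortments, and the distributions must agree on how often small groups of products are offered. On their test problems, groups of one or two products are very effective.

Feldman and Topaloglu (2017) report a different experience. They study the multinomial logit model with nested consideration sets, for which they give a fully polynomial time approximation scheme, and they use product cuts as a benchmark. With 18 products, all one-product cuts and as many two-product cuts as their time limit permits, the benchmark leaves gaps of up to 19% between its upper bound and its best assortment. Yet, with nested consideration sets, the bound is exact once groups of every size are included.

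In this paper, we ask what happens between these two extremes. How large must the groups be before the bound is reliable? Could some other family of cuts do the same job with far fewer constraints?

**Main Contributions.** With $n$ products, nested consideration sets and all product cuts on groups of size at most $m\le n-2$, we show that the worst-case ratio of the optimal expected revenue to the bound is
$$1-\exp(-\Theta(m^2/n)).$$
So, for $m\le\sqrt n$, the bound can be too large by a factor of order $n/m^2$, and by no more. For larger $m$, the error falls rapidly. When $\sqrt{n\log n}\ll m\ll n$, the constant in the exponent is $1/2$. The guarantee holds for all random utility models, with or without a space limit. The matching instances belong to the uncapacitated model of Feldman and Topaloglu (2017). The logit structure behind their approximation scheme therefore does not improve the worst-case rate for product cuts.

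We then allow arbitrary valid linear inequalities, which may depend on all problem data except the preference weights. For a budget of $D$ inequalities with $n^3\le D\le 2^{\kappa n}$, where $\kappa$ is a small absolute constant, the best worst-case ratio is
$$1-\exp(-\Theta(\log^2 D/n)).$$
In particular, polynomially many such cuts leave a gap factor of order $n/\log^2 n$, while the factor without any cuts is at most $n$. The optimal rate is attained by a sparse family of product cuts. The guarantee for groups of size $m$ needs only $n^2\,2^{O(m)}$ constraints, although there are $\binom nm$ groups of this size.

Our guarantee for product cuts carries over to network revenue management. It also carries over, with a loss of a factor of two, to uncapacitated problems with interval consideration sets, where the length of the longest interval replaces $n$. Finally, we show that a few orders of cuts suffice for logit models with small total preference weight. All of these results concern the strength of the bound rather than its running time. The number of variables in the linear program remains exponential in the size of the largest consideration set.

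**Literature Review.** Talluri (2011) develops the relaxation by customer type, and Meissner et al. (2013) add the product cuts. Strauss and Talluri (2017) show that the full family of product cuts is exact when the consideration sets have a tree structure, and that cycles can create a gap. We are not aware of earlier worst-case bounds as a function of the group size. Without cuts, the gap is the value of personalizing assortments, which is studied by Gallego and Berbeglia (2022) and El Housni and Topaloglu (2023). Our instances use geometrically spaced revenues, as do Aouad et al. (2018) and Appendix G of Feldman and Topaloglu (2017).

The scale $\sqrt n$ is familiar from approximate inclusion-exclusion and from polynomial approximation of the Boolean OR function; see Linial and Nisan (1990), Nisan and Szegedy (1994), Kahn et al. (1996), Buhrman et al. (1999) and Bogdanov et al. (2016). This literature determines how well marginals of order $m$ pin down the probability of a single union, and the rates $n/m^2$ and $\exp(-\Theta(m^2/n))$ both appear there. Chierichetti et al. (2024) use this theory to show that choices from assortments of size $\Theta(\sqrt n)$ approximately determine a random utility model. Their question concerns learning, whereas our choice model is known.

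Two further steps are needed for our question. First, a small additive error in a purchase probability can be a large error in revenue. We remove this difficulty with a rounding procedure that earns back the error by randomly deleting products. Second, two customer types cannot produce a gap factor above two. We construct order $n/m^2$ mutually consistent distributions, each favorable to a different type. Our result on general cuts uses the pattern matrix method of Sherstov (2011), and is similar in spirit to the comparison of general linear programs with the Sherali–Adams hierarchy in Chan et al. (2016).

**Organization.** Section 2 formulates the linear program and states the two main theorems. Section 3 gives the rounding procedure, and Section 4 gives the matching instances. Section 5 treats general cuts. Section 6 contains the extensions, and Section 7 concludes.

## 2 Assortment Problem and Product Cuts

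The set of products is $N=\{1,\ldots,n\}$. Product $j$ has revenue $r_j\ge0$ and space consumption $c_j\ge 0$. An assortment $S\subseteq N$ is feasible if $\sum_{j\in S}c_j\le C$. A customer is of type $k\in\{1,\ldots,n\}$ with probability $\lambda_k\ge0$, in which case she considers the products in $N_k=\{1,\ldots,k\}$.

Each type follows its own random utility model. A customer of type $k$ draws a ranking of $N_k$ and the no purchase option, and picks the highest ranked available alternative. Let $P_{jk}(S)$ be the probability that she buys product $j$ from assortment $S$, and let $R_k(S)=\sum_j r_jP_{jk}(S)$. The optimal expected revenue is
$$z^*=\max_{S\text{ feasible}}\ \sum_{k=1}^n\lambda_kR_k(S),$$
which we assume is positive. We speak of a *logit instance* when there are positive weights $v_0,\ldots,v_n$ such that $P_{jk}(S)=v_j/(v_0+\sum_{i\in S\cap N_k}v_i)$ for $j\in S\cap N_k$. This is the model of Feldman and Topaloglu (2017).

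**Product Cuts.** The relaxation chooses a probability distribution $\mu_k$ over the feasible subsets of $N_k$ for each type $k$. We write $\mu_k[f]$ for the expectation of $f(S)$ under $\mu_k$. The product cuts for a set $T\subseteq N$ are
$$\mu_k(T\subseteq S)=\mu_n(T\subseteq S)\qquad\text{for all }k\text{ with }T\subseteq N_k. \tag{1}$$
They imply the same equality for every pair of types that consider $T$. Let $z_m$ be the maximum of $\sum_k\lambda_k\,\mu_k[R_k]$ subject to (1) for all $T$ with $|T|\le m$. We have $z_m\ge z^*$. If $m\ge n-1$, then inclusion-exclusion shows that each $\mu_k$ is the marginal of $\mu_n$ on $N_k$, so $z_m=z^*$.

Let $\alpha(n,m)$ be the infimum of $z^*/z_m$ over all instances with $n$ products. Let $\alpha_L(n,m)$ be the infimum over uncapacitated logit instances.

**Theorem 1** *Assume that $1\le m\le n-2$.*

(a) *We have*
$$1-e^{-m^2/(200n)}\ \le\ \alpha(n,m)\ \le\ \alpha_L(n,m)\ \le\ 1-e^{-120\,m^2/n}.$$

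(b) *Letting $\rho_m=\prod_{i=0}^m\frac{n-1-i}{n+i}$, we have*
$$\sqrt{\rho_m/n}\ \le\ 1-\alpha_L(n,m)\ \le\ 1-\alpha(n,m)\ \le\ 6n^3\sqrt{\rho_m}.$$

We prove the first part in Sections 3 and 4, without optimizing the constants, and the second part in Appendix C. If $m\to\infty$ and $m/n\to0$, then $\ln\rho_m=-(1+o(1))\,m^2/n$. Hence, if also $m/\sqrt{n\log n}\to\infty$, both ratios equal $1-\exp(-(\frac12+o(1))\,m^2/n)$.

**General Cuts.** A *cut* is a tuple of functions $f_k:2^{N_k}\to\mathbb R$ such that $\sum_kf_k(S\cap N_k)\ge0$ for every feasible $S$. It contributes the constraint $\sum_k\mu_k[f_k]\ge0$. Every valid linear inequality has this form, and each equality in (1) amounts to two cuts. For a family $\mathcal C$ of cuts, let $z(\mathcal C)$ be the maximum of $\sum_k\lambda_k\,\mu_k[R_k]$ subject to the cuts in $\mathcal C$. A rule for selecting $\mathcal C$ is *oblivious* if its output on logit instances does not depend on the preference weights. Throughout, $\log$ has base two.

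**Theorem 2** *There are absolute constants $\kappa_1,\kappa_2>0$ such that the following statements hold whenever $n\ge2$ and $n^3\le D\le2^{\kappa_1n}$.*

(a) *There is a family $\mathcal C$ of at most $D$ cuts, consisting of product cuts and depending only on $n$ and $D$, such that every instance satisfies $z^*/z(\mathcal C)\ge1-\exp(-\kappa_1\log^2D/n)$.*

(b) *For every oblivious rule that selects at most $D$ cuts, some uncapacitated logit instance satisfies $z^*/z(\mathcal C)\le1-\exp(-\kappa_2\log^2D/n)$.*

The second part needs obliviousness. If the weights are known, then the single cut with $f_k=-\lambda_kR_k$ for $k<n$ and $f_n=\sum_{k<n}\lambda_kR_k$ makes the bound exact, by handing the original problem to type $n$.

## 3 Rounding the Linear Program

Our rounding procedure draws an assortment from $\mu_n$ and deletes some of its products. Suppose that we draw $q$ uniformly from $[0,1]$ and keep each product independently with probability $q$. The probability that a given product survives while $s$ given competitors are all deleted is
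$$h(s)=\int_0^1q\,(1-q)^s\,dq=\frac1{(s+1)(s+2)}.$$
This motivates the following definition. For a block $B\subseteq N$ and a collection $\mathcal A$ of subsets of $B$, a function $\Phi(Y)=\sum_{A\in\mathcal A}\xi_A\,\mathbf 1(A\subseteq Y)$ with real coefficients is an *$\epsilon$-test on $B$ with support $\mathcal A$* if
$$\mathbf 1(Y=\varnothing)\ \le\ \Phi(Y)\ \le\ \mathbf 1(Y=\varnothing)+\epsilon\,h(|Y|)\qquad\text{for all }Y\subsetneq B. \tag{2}$$
We say that $(\mu_1,\ldots,\mu_n)$ *can be rounded with factor $\gamma$* if there is a single distribution $\bar\mu$ over feasible assortments with $\bar\mu[P_{jk}]\ge\gamma\,\mu_k[P_{jk}]$ for all $j$ and $k$. In that case, $z^*\ge\gamma\sum_k\lambda_k\,\mu_k[R_k]$. The following lemma turns tests into a rounding procedure.

**Lemma 3** *Partition $N$ into $M$ blocks, each with an $\epsilon$-test. Assume that (1) holds for $T=A\cup\{j\}$ whenever $j$ is in a block and $A$ is in the support of the test on that block. Then $(\mu_1,\ldots,\mu_n)$ can be rounded with factor $1/(M(1+\epsilon))$.*

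*Proof.* Draw $S$ from $\mu_n$, and intersect it with a uniformly chosen block. With probability $1/(1+\epsilon)$, offer the intersection. Otherwise, apply the random deletion above to the intersection and offer what remains. The result is a subset of $S$, so it is feasible. Let $\bar\mu$ be its distribution.

Fix a type $k$, a product $j\in N_k$, and a ranking in which $j$ precedes the no purchase option. Let $U\subseteq N_k\setminus\{j\}$ contain the products that precede $j$. The indicator that the customer buys $j$ is $I(S)=\mathbf 1(j\in S,\ S\cap U=\varnothing)$. Since $P_{jk}$ is a nonnegative combination of such indicators, it is enough to compare $\mu_k[I]$ with $\bar\mu[I]$.

Let $B$ be the block containing $j$, with test $\Phi$ and support $\mathcal A$. The set $Y=S\cap U\cap B$ omits $j$, so (2) applies to it. Moreover,
$$\mathbf 1(j\in S)\,\Phi(Y)=\sum_{A\in\mathcal A:\,A\subseteq U}\xi_A\,\mathbf 1(A\cup\{j\}\subseteq S).$$
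Every set $A\cup\{j\}$ in this sum lies in $N_k$. By (1), the sum has the same expectation under $\mu_k$ and $\mu_n$. Therefore,
$$\begin{aligned}
\mu_k[I]&\le\mu_k\big[\mathbf 1(j\in S)\,\Phi(Y)\big]=\mu_n\big[\mathbf 1(j\in S)\,\Phi(Y)\big]\\
&\le\mu_n\big[\mathbf 1(j\in S)\,\{\mathbf 1(Y=\varnothing)+\epsilon\,h(|Y|)\}\big]=M(1+\epsilon)\,\bar\mu[I].\qquad\square
\end{aligned}$$

To build a test, we need a polynomial that equals one at zero and is dominated by a small multiple of $h$ at the positive integers. We use one bounded factor for each of the first few roots. This idea comes from the small-error search algorithm of Buhrman et al. (1999); see also Sherstov (2020).

**Lemma 4** *For integers $1\le\ell\le b$, there is a polynomial $F$ of degree less than $2\pi\sqrt{b\ell}$ such that $F(0)=1$, $0\le F\le1$ on $[0,b]$, and $F(s)\le8^{-\ell}h(s)$ for $s=1,\ldots,b$.*

*Proof.* For $i=1,\ldots,\ell$, let $d_i=\lceil\pi\sqrt{b/i}\,\rceil\ge4$ and $L_i=i/\sin^2(\pi/d_i)\ge b$. The identity
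$$g_i(L_i\sin^2\theta)=\frac{\sin^2(d_i\theta)}{d_i^2\sin^2\theta}$$
defines a polynomial $g_i$ of degree $d_i-1$. It satisfies $g_i(0)=1$, $g_i(i)=0$ and $0\le g_i\le1$ on $[0,b]$. Since $d\sin(\pi/d)\ge2\sqrt2$ for $d\ge4$, we also have $g_i(s)\le L_i/(d_i^2s)\le i/(8s)$ on $(0,b]$.

Let $F=g_1\prod_{i=1}^\ell g_i$. Its degree is less than $\pi\sqrt b\,(1+\sum_{i=1}^\ell i^{-1/2})\le2\pi\sqrt{b\ell}$, and it vanishes at $1,\ldots,\ell$. For $\ell<s\le b$, we use $\ell!\le s^{\ell-1}$ and $(s+1)(s+2)\le6s^2$ to get
$$F(s)\le\frac{\ell!}{(8s)^{\ell+1}}\le\frac{8^{-\ell-1}}{s^2}\le8^{-\ell}h(s).\qquad\square$$

The function $F(|Y|)$ is a test, but its support can include every set of size up to the degree of $F$. The next lemma shows that a small random sample of these sets is enough. Its proof is in Appendix A.

**Lemma 5** *There is an absolute constant $\kappa_0$ such that, for integers $1\le\ell\le b$, every block with at most $b$ products has a $(2\cdot8^{-\ell})$-test whose support contains at most $2^{\kappa_0\sqrt{b\ell}}$ sets, each of size less than $2\pi\sqrt{b\ell}$.*

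We now choose the blocks. One parameter controls the accuracy, the size of the groups and the number of groups.

**Proposition 6** *For each real $u\in[1,n^2]$, there is a collection of at most $n\,2^{\kappa_0\sqrt u}$ sets, each of size at most $\lceil2\pi\sqrt u\,\rceil$ and chosen using only $n$ and $u$, with the following property. If $(\mu_1,\ldots,\mu_n)$ satisfies the product cuts for these sets, then it can be rounded with factor $1-e^{-u/(5n)}$.*

*Proof.* If $u\ge n$, use one block with $b=n$ and $\ell=\lfloor u/n\rfloor\ge u/(2n)$. Lemmas 3 and 5 give a factor of at least $1-2\cdot8^{-\ell}\ge1-4^{-\ell}\ge1-e^{-u/(5n)}$.

If $u<n$, let $b=\lfloor u\rfloor$ and $\ell=1$, and use $\lceil n/b\rceil\le4n/u$ blocks of size at most $b$. Here $\epsilon=1/4$, so the factor is at least $u/(5n)\ge1-e^{-u/(5n)}$.

In both cases $b\ell\le u$, which gives the bounds on the number and size of the sets $A\cup\{j\}$. $\square$

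*Proof of the first inequality in Theorem 1(a).* For $m\ge7$, apply Proposition 6 with $u=m^2/40$, noting that $2\pi\sqrt u\le m$. For $m\le6$, apply Lemma 3 with singleton blocks and the $0$-test $\Phi=1$. The resulting factor is $1/n\ge m^2/(200n)$. $\square$

*Proof of Theorem 2(a).* Let $u=(\log D/(4\kappa_0))^2$. If $\kappa_1$ is small enough, then the condition $n^3\le D\le2^{\kappa_1n}$ forces $n\ge16$ and $1\le u\le n^2$. Each set in Proposition 6 contributes at most $2n$ cuts, so there are at most $2n^2D^{1/4}\le D$ cuts. The rounding factor is $1-\exp(-\log^2D/(80\kappa_0^2n))$. $\square$

## 4 Instances with Large Gaps

Split $N$ into consecutive nonempty blocks $B_1,\ldots,B_K$, and let $e_g$ be the last product of block $g$. Let $\mathsf{first}(S)$ be the smallest $g$ such that $S\cap B_g\ne\varnothing$, with $\mathsf{first}(\varnothing)=\infty$. We build instances in which later blocks are more expensive and less attractive, so that only the first offered block earns appreciable revenue. For use in Section 5, we allow the weights to select a set $J$ of active products.

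**Lemma 7** *Given the blocks and $\delta\in(0,1)$, there are revenues and arrival probabilities, with $\lambda_k=0$ for $k\notin\{e_1,\ldots,e_K\}$, that have the following property. For every $J\subseteq N$, some preference weights give an uncapacitated logit instance with*
$$\big|\lambda_{e_g}R_{e_g}(S)-\mathbf 1(\mathsf{first}(S\cap J)=g)\big|\le\delta\qquad\text{for all }g\text{ and }S.$$
*In particular, $z^*\le1+K\delta$.*

*Proof.* Let $L=(n+1)/\delta$ and $\Lambda=\sum_{g=1}^KL^{-g}$. Set $\lambda_{e_g}=L^{-g}/\Lambda$ and $v_0=1$. For $j\in B_g$, set $r_j=\Lambda L^g$. Set $v_j=L^{K+1-g}$ if $j\in B_g\cap J$, and $v_j=1/L$ if $j\notin J$.

Let $Q$ be the probability that type $e_g$ buys from $B_g$. Then $Q\le\lambda_{e_g}R_{e_g}(S)\le\min\{1,Q+1/L\}$. There are three cases.

- If $\mathsf{first}(S\cap J)=g$, then $Q\ge L/(L+1+n/L)\ge1-\delta$.
- If $\mathsf{first}(S\cap J)<g$, then some offered product has at least $L$ times the weight of each product in $B_g$, so $Q\le n/L$.
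- If $\mathsf{first}(S\cap J)>g$, then the offered products in $B_g$ have total weight at most $n/L$, so again $Q\le n/L$.

This proves the inequality. The bound on $z^*$ follows because at most one of the $K$ indicators equals one. $\square$

An *$m$-witness* consists of blocks as above and distributions $\nu_1,\ldots,\nu_K$ over the subsets of $N$ such that $\nu_g(T\subseteq S)$ is independent of $g$ whenever $|T|\le m$. Its *value* is $w=\sum_g\nu_g(\mathsf{first}(S)=g)$.

Given a witness, use Lemma 7 with $J=N$. Assign to type $e_g$ the marginal of $\nu_g$ on $N_{e_g}$, and assign to every other type the corresponding marginal of $\nu_K$. This solution satisfies (1) for $|T|\le m$, so $z_m\ge w-K\delta$. Letting $\delta\to0$ yields
$$\alpha_L(n,m)\le1/w. \tag{3}$$

We construct witnesses from the following variant of the dual polynomial of Špalek (2008). Appendix B gives a proof.

**Lemma 8** *For each integer $d\ge1$, there is a function $\psi:\{0,\ldots,2d^2\}\to\mathbb R$ such that $\psi(0)=1$, $\sum_t|\psi(t)|\le7$, and $\sum_t\psi(t)\,p(t)=0$ for every polynomial $p$ of degree at most $d$.*

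The first part of the next proposition is the construction with many types. It ties all blocks to one random intensity, so that a single perturbation can empty all earlier blocks together. The second part is the usual tensor product construction for dual polynomials.

**Proposition 9** (a) *If $m\ge1$ and $4m^2K\le n$, then there is an $m$-witness with $K$ blocks and value at least $K/7$.*

(b) *If $1\le m\le n-2$, then there is an $m$-witness with two blocks and value at least $1+2\cdot7^{-1-4m^2/n}$.*

*Proof.* For the first part, use $b=4m^2$ products in each block. Any remaining products join the last block and are never offered. For $t=0,\ldots,2m^2$, define two distributions over the subsets of a set of $b$ products. Under $\mathsf D_t$, the size of the subset is uniform on $\{0,\ldots,2t\}$. Under $\mathsf E_t$, it is uniform on $\{1,\ldots,t+1\}$. Given its size, the subset is uniform. For $t\ge1$, we have $\mathsf E_t\le2\,\mathsf D_t$ pointwise.

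Write $(x)_a=x(x-1)\cdots(x-a+1)$. For a set $T$ of $a\ge1$ of these $b$ products, the identity $\sum_{s=0}^y(s)_a=(y+1)_{a+1}/(a+1)$ gives
$$\mathsf D_t(T\subseteq S)=\frac{(2t)_a}{(a+1)\,(b)_a},\qquad \mathsf E_t(T\subseteq S)=\frac{(t+2)\,(t)_{a-1}}{(a+1)\,(b)_a}. \tag{4}$$
Both are polynomials of degree $a$ in $t$.

Let $\mathsf Q_t$ draw all blocks independently from $\mathsf D_t$. Let $\mathsf Q_{g,t}$ do the same, except that block $g$ is drawn from $\mathsf E_t$. Take $\psi$ from Lemma 8 with $d=m$. Since $\psi$ sums to zero, its negative values have total magnitude $\Psi\le7/2$. Define
$$\nu_g=\frac1\Psi\sum_{t:\,\psi(t)<0}|\psi(t)|\,\mathsf Q_t+\frac1{2\Psi}\sum_t\psi(t)\,\mathsf Q_{g,t}.$$
The total mass of $\nu_g$ is one. If $\psi(t)<0$, then $t\ge1$ and $\mathsf Q_{g,t}\le2\mathsf Q_t$, so the first sum covers every negative term in the second. Thus, $\nu_g$ is a distribution, and $\nu_g\ge\mathsf Q_{g,0}/(2\Psi)$. Since $\mathsf Q_{g,0}$ offers exactly one product, which is in block $g$, we obtain $\nu_g(\mathsf{first}(S)=g)\ge1/7$.

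For $|T|\le m$, (4) shows that $\mathsf Q_{g,t}(T\subseteq S)$ is a polynomial in $t$ of degree at most $m$. The second sum therefore contributes zero to $\nu_g(T\subseteq S)$. The first sum does not depend on $g$, so we have a witness.

For the second part, let $B_1=N_{n-1}$ and $B_2=\{n\}$. Suppose that $\varphi$ is a signed measure on the subsets of $B_1$ with $\varphi(\varnothing)>0$ and $\varphi(T\subseteq S)=0$ for all $|T|\le m$. Its positive and negative parts each have mass $\|\varphi\|_1/2$. Let $\nu_1$ be the normalized negative part and $\nu_2$ the normalized positive part, with product $n$ added to every assortment. Since $\nu_1$ always offers a product in $B_1$, this is an $m$-witness with value
$$w=1+2\,\varphi(\varnothing)/\|\varphi\|_1. \tag{5}$$

To construct $\varphi$, let $d=\min\{m,\lfloor(n-1)/(4m)\rfloor\}$ and $\ell=1+\lfloor m/(d+1)\rfloor$. Then $\ell(d+1)>m$, $\ell d\le2m$ and $\ell\le1+4m^2/n$.

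If $d\ge1$, take a group of $2d^2$ products, and spread the mass $\psi(t)$ from Lemma 8 uniformly over its subsets of size $t$. If $d=0$, take a group of one product, with mass $1$ on the empty set and $-1$ on the singleton. In both cases, the measure has mass one at $\varnothing$, has norm at most seven, and vanishes on every event $T\subseteq S$ with $|T|\le d$.

There is room for $\ell$ disjoint groups in $B_1$. Indeed, $2\ell d^2\le4md\le n-1$ if $d\ge1$, and $\ell=m+1\le n-1$ if $d=0$. Let $\varphi$ be the product of the $\ell$ measures. A set of at most $m$ products meets some group in at most $d$ products, so $\varphi$ vanishes on the required events. Since $\varphi(\varnothing)=1$ and $\|\varphi\|_1\le7^\ell$, the result follows from (5). $\square$

If only $K$ types have positive arrival probability, then the bound without any cuts is at most $Kz^*$, because each type contributes at most $z^*$. By Proposition 9(a), adding all product cuts with $m\le\frac12\sqrt{n/K}$ improves this worst case by at most a factor of seven.

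Combining the two constructions gives the next corollary. Together with (3), it completes the proof of Theorem 1(a).

**Corollary 10** *For $1\le m\le n-2$, there is an $m$-witness whose value satisfies $1/w\le1-e^{-120\,m^2/n}$.*

*Proof.* Let $x=m^2/n$. If $x\le1/56$, use Proposition 9(a) with $K=\lfloor1/(4x)\rfloor\ge14$. Then $K\ge7/(30x)$, so $1/w\le30x\le1-e^{-120x}$. The last inequality holds at $x=0$ and $x=1/56$, and hence in between by concavity.

If $x>1/56$, use Proposition 9(b). Since $1/(1+\eta)\le1-\eta/2$ for $\eta\in[0,1]$, we get $1/w\le1-7^{-1-4x}\le1-7^{-60x}\le1-e^{-120x}$. $\square$

## 5 General Families of Cuts

To defeat an oblivious family of cuts, we hide a witness on a randomly chosen set of active products. The following lemma shows that $D$ cuts then have little more power than product cuts on groups of size $O(\log(nD))$. The encoding and the estimate (7) adapt the pattern matrix method of Sherstov (2011).

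**Lemma 11** *Let $n'=\lfloor n/4\rfloor$, and assume that there is an $m$-witness of value $w>0$ on $n'$ products. For every oblivious rule that selects at most $D\ge1$ cuts, the infimum of $z^*/z(\mathcal C)$ over uncapacitated logit instances with $n$ products is at most $(1+2n\sqrt{D\,2^{-m}})/w$.*

*Proof.* Replace each product $i$ of the witness by four consecutive products $(i,a,t)$, where $a\in\{1,2\}$ and $t\in\{-1,1\}$. They inherit the block of $i$. Any remaining products join the last block. For $\sigma=(a_i,t_i)_{i=1}^{n'}$, let $J_\sigma=\{(i,a_i,t_i):i=1,\ldots,n'\}$.

Fix a small $\delta>0$. Lemma 7 gives an instance for each $J_\sigma$. These instances differ only in their weights, so the rule selects the same cuts $f^1,\ldots,f^D$ for all of them, where we add zero cuts if necessary. Let $G$ be the largest value of $z(\mathcal C)$ among these instances.

By linear programming duality, for each $\sigma$ there are multipliers $y^\sigma_l\ge0$ such that the numbers
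$$\theta_k^\sigma=\max_{S\subseteq N_k}\Big\{\lambda_kR_k^\sigma(S)+\sum_{l=1}^Dy_l^\sigma f_k^l(S)\Big\}$$
satisfy $\sum_k\theta^\sigma_k\le G$. For $x\in\{-1,1\}^{n'\times2}$, let $S(x)$ contain the products $(i,a,x_{ia})$ for all $i$ and $a$, and define
$$p_k^\sigma(x)=\theta_k^\sigma-\sum_{l=1}^Dy_l^\sigma f_k^l(S(x)\cap N_k).$$
The definition of $\theta^\sigma_k$ gives $p_k^\sigma(x)\ge\lambda_kR_k^\sigma(S(x))\ge0$. The validity of the cuts gives $\sum_kp_k^\sigma(x)\le G$. Furthermore, $p_k^\sigma$ lies in a space $\mathcal V_k$ of functions of $x$ that has dimension at most $D+1$ and does not depend on $\sigma$.

Take $\sigma$ and $x$ independent and uniform, and let $Z(\sigma,x)=\{i:x_{ia_i}=t_i\}$. This set records which active products are in $S(x)$, and it is uniform over the subsets of $\{1,\ldots,n'\}$. Define $q_g(Z)=\mathbb E[\,p_{e_g}^\sigma(x)\mid Z(\sigma,x)=Z\,]$. By Lemma 7,
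$$q_g(Z)\ge\mathbf 1(\mathsf{first}(Z)=g)-\delta,\qquad\sum_{g=1}^Kq_g(Z)\le G. \tag{6}$$
We claim that, for every $g$,
$$\nu_g[q_g]-\nu_1[q_g]\le2G\sqrt{D\,2^{-m}}. \tag{7}$$

To prove the claim, let $\varphi=\nu_g-\nu_1$. For $A\subseteq\{1,\ldots,n'\}$, let $\hat\varphi_A=\sum_Z\varphi(Z)\prod_{i\in A}(2\cdot\mathbf 1(i\in Z)-1)$. We have $|\hat\varphi_A|\le2$, and the witness property gives $\hat\varphi_A=0$ for $|A|\le m$.

For a set $H$ of coordinates of $x$, let $\chi_H(x)$ be the product of those coordinates. These functions form an orthonormal basis for the inner product $\langle f,f'\rangle=\mathbb E_x[ff']$. Writing $H(A,a)=\{(i,a_i):i\in A\}$, Fourier inversion gives
$$\phi^\sigma(x):=2^{n'}\varphi(Z(\sigma,x))=\sum_{|A|>m}\hat\varphi_A\Big(\prod_{i\in A}t_i\Big)\chi_{H(A,a)}(x).$$
Let $\Pi$ be the orthogonal projection onto $\mathcal V_{e_g}$. Since $0\le p_{e_g}^\sigma\le G$, the Cauchy–Schwarz inequality yields
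$$\sum_Z\varphi(Z)\,q_g(Z)=\mathbb E_\sigma\langle p_{e_g}^\sigma,\phi^\sigma\rangle=\mathbb E_\sigma\langle p_{e_g}^\sigma,\Pi\phi^\sigma\rangle\le G\,\big(\mathbb E_\sigma\|\Pi\phi^\sigma\|^2\big)^{1/2}.$$
Averaging over the signs $t_i$ removes all cross terms from $\|\Pi\phi^\sigma\|^2$. A given set $H$ can equal $H(A,a)$ for at most one $A$, and it then does so with probability $2^{-|A|}$ over $a$. Hence,
$$\mathbb E_\sigma\|\Pi\phi^\sigma\|^2=\sum_{|A|>m}\hat\varphi_A^2\,\mathbb E_a\|\Pi\chi_{H(A,a)}\|^2\le\frac4{2^{m+1}}\sum_H\|\Pi\chi_H\|^2\le\frac{4(D+1)}{2^{m+1}},$$
because the last sum is the trace of $\Pi$. As $D+1\le2D$, the claim follows.

Combining (6) and (7), and using $K\le n$, we obtain
$$w-K\delta\le\sum_g\nu_g[q_g]\le\nu_1\Big[\sum_gq_g\Big]+2KG\sqrt{D\,2^{-m}}\le G\,\big(1+2n\sqrt{D\,2^{-m}}\big).$$
The instance attaining $G$ has $z^*\le1+K\delta$. Letting $\delta\to0$ finishes the proof. $\square$

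*Proof of Theorem 2(b).* Let $m=\lceil8\log D\rceil$ and $\eta=\exp(-120m^2/n')$. If $\kappa_1$ is small enough, then $m\le n'/500$. Since $2n\le\sqrt D$, we have
$$2n\sqrt{D\,2^{-m}}\le D\,2^{-m/2}\le2^{-3m/8}\le e^{-0.24\,m}\le\eta.$$
By Corollary 10 and Lemma 11, the infimum of $z^*/z(\mathcal C)$ is at most $(1+\eta)(1-\eta)=1-\exp(-240m^2/n')$. For a large enough absolute constant $\kappa_2$, this is strictly less than $1-\exp(-\kappa_2\log^2D/n)$. $\square$

## 6 Extensions

Let $\gamma(n,m)=1-e^{-m^2/(200n)}$. Section 3 shows that a solution satisfying (1) for all $|T|\le m$ can be rounded with factor $\gamma(n,m)$. This also holds for $m\ge n-1$, since inclusion-exclusion then gives a $0$-test on $N$.

**Network Revenue Management.** A solution of the relaxation has the sales vector $y$ with $y_j=\sum_k\lambda_k\,\mu_k[P_{jk}]$. Let $\mathcal Y_m$ be the set of these vectors under all product cuts with $|T|\le m$. Let $\mathcal Y$ be the convex hull of the sales vectors $y(S)$ of the feasible assortments. The choice-based deterministic linear program maximizes revenue over $y\in\mathcal Y$ subject to resource constraints $Ay\le b$, where $b\ge0$. Its relaxation replaces $\mathcal Y$ by $\mathcal Y_m$.

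**Corollary 12** *With nested consideration sets and $m\ge1$, we have $\gamma(n,m)\,\mathcal Y_m\subseteq\mathcal Y$. Consequently, the value of the choice-based deterministic linear program is at least $\gamma(n,m)$ times the value of its relaxation.*

*Proof.* Let $y'\in\gamma(n,m)\,\mathcal Y_m$. Rounding gives $y\in\mathcal Y$ with $0\le y'\le y$. For any $\theta\in\mathbb R^n$ with positive part $\theta^+$,
$$\theta\cdot y'\le\theta^+\cdot y\le\max_S\ \theta^+\cdot y(S)\le\max_S\ \theta\cdot y(S).$$
The last step holds because deleting the products with $\theta_j<0$ preserves feasibility and does not reduce the sales of the others. So, no hyperplane separates $y'$ from $\mathcal Y$. Finally, scaling a vector by $\gamma(n,m)$ preserves the resource constraints. $\square$

**Interval Consideration Sets.** Suppose that each consideration set is an interval of consecutive products, and that $z_m$ includes the product cuts for every pair of types and every group of at most $m$ products that both consider. When the intervals are short, the linear program is manageable even if there are many products.

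**Corollary 13** *Assume that there is no space limit, that each type follows a random utility model, and that each consideration set is an interval of at most $\bar n$ products. Then $z^*\ge\frac12\,\gamma(\bar n,m)\,z_m$ for all $m\ge1$.*

*Proof.* Discard the products that no type considers, and split the rest into segments from left to right. Each segment starts at the first uncovered product. Its *host* is a type that considers this product and whose interval extends farthest to the right, and the segment ends where that interval ends. An interval containing the first product of a segment cannot extend beyond the segment. Thus, each interval meets at most two segments, which are consecutive.

Round within each segment as in Section 3, with the host in the role of type $n$. The proof of Lemma 3 applies unchanged, because it compares $\mu_k$ with the distribution of the host only on subsets of $N_k\cap B$. Each segment is therefore rounded with factor at least $\gamma(\bar n,m)$. Offer the union of the rounded assortments over either the odd or the even segments, each with probability $1/2$. Each type then sees products from at most one segment, so only a factor of two is lost. $\square$

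Nested consideration sets are intervals. By Theorem 1, the order $m^2/\bar n$ of this guarantee is therefore tight for $m\le\sqrt{\bar n}$.

**Small Preference Weights.** The instances in Section 4 have large preference weights. Our last result gives a condition under which small groups suffice for every $n$. Let $T_m$ be the Chebyshev polynomial of degree $m$.

**Proposition 14** *For $m\ge1$ and a logit instance with $\sum_{j\in N}v_j\le Vv_0$, we have $z^*/z_m\ge(\tau-1)/(\tau+1)$, where $\tau=T_m(1+2/V)$.*

*Proof.* Normalize $v_0=1$. The function $p(t)=\big(1-T_m(1+2(1-t)/V)/\tau\big)/t$ is a polynomial of degree $m-1$, and $|t\,p(t)-1|\le1/\tau$ on $[1,1+V]$. Let
$$\tilde R_k(S)=\Big(\sum_{j\in S\cap N_k}r_jv_j\Big)\ p\Big(1+\sum_{j\in S\cap N_k}v_j\Big).$$
Then $|\tilde R_k-R_k|\le R_k/\tau$, and $\tilde R_k$ has degree at most $m$ in the indicators of the products in $N_k$. By (1),
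$$(1-1/\tau)\,\mu_k[R_k]\le\mu_k[\tilde R_k]=\mu_n[\tilde R_k]\le(1+1/\tau)\,\mu_n[R_k].$$
Multiply by $\lambda_k$, add over $k$, and use $\sum_k\lambda_k\,\mu_n[R_k]\le z^*$. $\square$

For example, if every type leaves without a purchase with probability at least $1/2$ when all products are offered, then we can take $V=1$. The guarantee is $8/9$ for $m=2$ and $0.98$ for $m=3$.

## 7 Conclusions and Future Research

With nested consideration sets, product cuts reach any fixed worst-case accuracy when the groups have size of order $\sqrt n$. For large $n$, this accuracy takes $2^{\Theta(\sqrt n)}$ cuts, whether we use well-chosen product cuts or arbitrary cuts that ignore the preference weights. A polynomial number of cuts can therefore give a constant-factor bound on all logit instances only if the weights are used in selecting them.

One open direction is the adaptive procedure that repeatedly adds violated product cuts. Theorem 1 limits this procedure when the group size is bounded. Theorem 2(b) does not apply to it, because the selected cuts depend on the weights. Another direction is to determine whether the factor of two in Corollary 13 is needed when $\sqrt{\bar n}\ll m\ll\bar n$.

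## References

Aouad, A., Farias, V., Levi, R. and Segev, D. (2018), 'The approximability of assortment optimization under ranking preferences', *Oper. Res.* **66**(6).

Bogdanov, A., Ishai, Y., Viola, E. and Williamson, C. (2016), Bounded indistinguishability and the complexity of recovering secrets, *in* 'Proceedings of CRYPTO'.

Bruck, J. and Smolensky, R. (1992), 'Polynomial threshold functions, $AC^0$ functions, and spectral norms', *SIAM J. Comput.* **21**(1).

Buhrman, H., Cleve, R., de Wolf, R. and Zalka, C. (1999), Bounds for small-error and zero-error quantum algorithms, *in* 'Proceedings of FOCS'.

Chan, S. O., Lee, J. R., Raghavendra, P. and Steurer, D. (2016), 'Approximate constraint satisfaction requires large LP relaxations', *J. ACM* **63**(4).

Chierichetti, F., Giacchini, M., Kumar, R., Panconesi, A. and Tomkins, A. (2024), Tight bounds for learning RUMs from small slates, *in* 'Advances in Neural Information Processing Systems 37'.

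El Housni, O. and Topaloglu, H. (2023), 'Joint assortment optimization and customization under a mixture of multinomial logit models: On the value of personalized assortments', *Oper. Res.* **71**(4).

Feldman, J. and Topaloglu, H. (2017), Technical note: Capacitated assortment optimization under the multinomial logit model with nested consideration sets, manuscript dated May 10, 2017.

Gallego, G. and Berbeglia, G. (2022), Bounds, heuristics, and prophet inequalities for assortment optimization, arXiv:2109.14861.

Kahn, J., Linial, N. and Samorodnitsky, A. (1996), 'Inclusion-exclusion: Exact and approximate', *Combinatorica* **16**(4).

Linial, N. and Nisan, N. (1990), 'Approximate inclusion-exclusion', *Combinatorica* **10**(4).

Meissner, J., Strauss, A. and Talluri, K. (2013), 'An enhanced concave program relaxation for choice network revenue management', *Production and Operations Management* **22**(1).

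Nisan, N. and Szegedy, M. (1994), 'On the degree of Boolean functions as real polynomials', *Computational Complexity* **4**(4).

Rivlin, T. J. (1990), *Chebyshev Polynomials*, 2nd edn, Wiley, New York, NY.

Sherstov, A. A. (2011), 'The pattern matrix method', *SIAM J. Comput.* **40**(6).

Sherstov, A. A. (2020), 'Algorithmic polynomials', *SIAM J. Comput.* **49**(6).

Špalek, R. (2008), A dual polynomial for OR, arXiv:0803.4516.

Strauss, A. K. and Talluri, K. (2017), 'Tractable consideration set structures for assortment optimization and network revenue management', *Production and Operations Management* **26**(7).

Szegő, G. (1975), *Orthogonal Polynomials*, 4th edn, American Mathematical Society, Providence, RI.

Talluri, K. (2011), A randomized concave programming method for choice network revenue management, Technical report, Universitat Pompeu Fabra, Barcelona, Spain.

## A Appendix: Proof of Lemma 5

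We bound the coefficients of $F(|Y|)$ and then sample its terms, in the manner of Bruck and Smolensky (1992). Let $B$ be the block, let $F$ be as in Lemma 4, and let $d<2\pi\sqrt{b\ell}$ be its degree. With $\Delta$ denoting the forward difference, Newton's formula gives
$$F(|Y|)=\sum_{A\subseteq B,\ |A|\le d}\xi_A\,\mathbf 1(A\subseteq Y),\qquad\xi_A=\Delta^{|A|}F(0).$$

We use V. A. Markov's inequality; see Rivlin (1990). It implies that if a polynomial of degree $d$ is bounded by one in absolute value on $[0,b]$, then its $a$th derivative is bounded there by $(2/b)^ad^{2a}/(1\cdot3\cdots(2a-1))$. For $a\le b$, the difference $\Delta^aF(0)$ equals the $a$th derivative of $F$ at some point of $[0,a]$. Using $\binom ba\le b^a/a!$, we obtain
$$W:=\sum_A|\xi_A|\le\sum_{a\ge0}\frac{(2d)^{2a}}{(2a)!}\le e^{2d}.$$

Let $\delta=8^{-\ell}h(b)/2$. Draw $R=\lceil2W^2(b+2)/\delta^2\rceil$ sets $A_1,\ldots,A_R$ independently, choosing $A$ with probability $|\xi_A|/W$, and let
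$$\tilde F(Y)=\frac WR\sum_{i=1}^R\operatorname{sign}(\xi_{A_i})\,\mathbf 1(A_i\subseteq Y).$$
The expectation of $\tilde F(Y)$ is $F(|Y|)$. By Hoeffding's inequality, they differ by more than $\delta$ with probability at most $2\exp(-R\delta^2/(2W^2))\le2e^{-b-2}$. There are at most $2^b$ sets $Y$, so some sample has error at most $\delta$ for all of them.

For this sample, $\Phi=\tilde F+\delta$ satisfies $F(|Y|)\le\Phi(Y)\le F(|Y|)+8^{-\ell}h(b)$. Since $h$ is decreasing, Lemma 4 shows that $\Phi$ is a $(2\cdot8^{-\ell})$-test. Its support consists of the sampled sets and the empty set. Finally, since $1\le\ell\le b$, we have $\log(R+1)=O(d+\ell+\log(b+2))=O(\sqrt{b\ell})$. $\square$

## B Appendix: Proof of Lemma 8

Consider the $d+2$ nodes $X=\{0,1\}\cup\{2i^2:i=1,\ldots,d\}$. For $t\in X$, let $\psi(t)$ be proportional to $1/\prod_{t'\in X\setminus\{t\}}(t-t')$, scaled so that $\psi(0)=1$. Let $\psi$ be zero elsewhere. Then $\sum_t\psi(t)\,p(t)$ is a multiple of a divided difference of order $d+1$, so it vanishes when $p$ has degree at most $d$.

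The product in the denominator has absolute value $2^d(d!)^2$ at $t=0$, and $2^{d-1}(2i^2-1)\,(d-i)!\,(d+i)!$ at $t=2i^2$. Therefore,
$$|\psi(2i^2)|=\frac{2\,(d!)^2}{(2i^2-1)\,(d-i)!\,(d+i)!}\le\frac2{i^2}.$$
The signs of $\psi$ alternate along $X$, so $\psi$ is positive exactly at zero and at the nodes $2i^2$ with odd $i$. Its positive mass is at most $1+2\sum_{i\text{ odd}}i^{-2}=1+\pi^2/4<7/2$. Since $\psi$ sums to zero, its negative mass is the same. $\square$

## C Appendix: Proof of Theorem 1(b)

We use the standard inner product for functions on $\{0,\ldots,n-1\}$. The discrete Chebyshev polynomials $t_0,\ldots,t_{n-1}$ are orthogonal for this inner product, $t_i$ has degree $i$, and
$$|t_i(0)|=\prod_{l=1}^i(n-l),\qquad\|t_i\|^2=\frac n{2i+1}\prod_{l=1}^i(n^2-l^2);$$
see Section 2.8 of Szegő (1975). With $\rho_{-1}=1$, these formulas give $t_i(0)^2/\|t_i\|^2=\rho_{i-1}-\rho_i$. Let $Q_d$ be the orthogonal projection of $\mathbf 1(s=0)$ onto the polynomials of degree at most $d$. Adding over $i=0,\ldots,d$, we get
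$$Q_d(0)=\|Q_d\|^2=1-\rho_d.$$

For the first inequality, let $\psi(s)=\mathbf 1(s=0)-Q_m(s)$. This function is orthogonal to the polynomials of degree at most $m$, and $\psi(0)=\|\psi\|^2=\rho_m$. Hence $\|\psi\|_1\le\sqrt{n\rho_m}$. Spread the mass $\psi(s)$ uniformly over the subsets of $N_{n-1}$ of size $s$. By (5), this gives an $m$-witness of value $1+\eta$, where $2\sqrt{\rho_m/n}\le\eta\le1$. By (3), we have $1-\alpha_L(n,m)\ge\eta/2\ge\sqrt{\rho_m/n}$.

For the last inequality, let $p=Q_{m-1}/(1-\rho_{m-1})$. Then $p(0)=1$ and
$$\zeta^2:=\sum_{s=1}^{n-1}p(s)^2=\frac{\rho_{m-1}}{1-\rho_{m-1}}\le2n^2\rho_m,$$
because $1-\rho_{m-1}\ge1/n$ and $\rho_{m-1}\le2n\rho_m$. Since $|p(s)|\le\zeta$ for $s=1,\ldots,n-1$, the function $\Phi(Y)=p(|Y|)+\zeta$ is an $\epsilon$-test on $N$ with
$$\epsilon=\frac{2\zeta}{h(n-1)}=2\zeta\,n(n+1)\le6n^3\sqrt{\rho_m}.$$
Its support consists of sets of size at most $m-1$. Lemma 3 with a single block gives $\alpha(n,m)\ge1/(1+\epsilon)\ge1-\epsilon$. $\square$
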